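# Identifying the Solution Set of a Partial Gate by a Single Block Search

Claude

*Autonomous unpublished manuscript*

**Key words:** Decision trees, query complexity, group testing, threshold functions.

**Abstract**

A partial gate reads a hidden subset of its inputs. Uehara and Tsuchida bounded the number of queries needed to find this subset for OR, AND, Parity and Threshold gates. Their bounds are exact when its size is unknown, and asymptotically tight when its size is known and small. We give a short, self-contained proof of their theorem, including its explicit bounds. For a Threshold gate, the earlier method runs two searches, neither of which knows how many inputs it must find. We replace them by one search for a known number of inputs, whose cost is counted directly.

## 1 Introduction

A *partial gate* has $n$ inputs but reads only $k$ of them, which form its *solution set*. We wish to find this set by evaluating the gate on as few assignments as possible. The main theorem of Uehara and Tsuchida [8, Corollary 9, summarizing Theorems 5–8] consists of the following statements.

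1. If only $n$ is known, the optimal number of queries is $n$ for OR, AND and Parity, and $n-1+\lceil\log(n+1)\rceil$ for Threshold.
2. If $k$ is also known, $k\lceil\log\frac nk\rceil+2k-1$ queries suffice for OR and AND, and $k\lceil\log n\rceil+k$ expected queries suffice for Parity.
3. If $k$ is known, $\lceil\log(n+1)\rceil+(k-1)\log\frac{n-1}{k-1}+3k-5$ queries suffice for Threshold, whether or not the threshold value is known.
4. The bounds in 2 and 3 are asymptotically tight for $k=o(n)$ or, in the case of Parity, for $k=O(n^{1-\epsilon})$.

We prove all four statements, and extend 4 to $k=o(n)$ for Parity. Two qualifications are necessary: statement 3 needs $k\ge2$, and the exact Threshold value in statement 1 concerns deterministic algorithms. Section 5 shows that the statements are false without them.

The hardest part is statement 3. The proof in [8] finds one solution $s$ by binary search. It then treats the inputs below $s$ and the inputs above $s$ as two separate instances of *group testing*, that is, of the OR problem. If the threshold is unknown, so is the number of solutions on each side. That proof therefore needs an algorithm for an unknown number of solutions, an analysis of its worst recursion tree, and a log-sum inequality to add the two costs. The recent proof for Majority by Krivcenko, Nguyen and de Wolf [7, Appendix A.1] also searches the two sides separately, and cites the competitive algorithm of Du and Park [3] for this purpose.

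Our proof needs none of these tools. It rests on one observation: *when an ordered set is cut into consecutive pieces, at most one piece straddles $s$, and the search never has to test that piece.* Both sides can then be searched together, and together they contain exactly $k-1$ solutions. A single lemma thus handles OR, AND and Threshold gates.

The other ingredients are known. The counting bound, the search for $s$ and the simulated tests (∗) below are from [8]. Searching block by block is a standard form of Hwang's binary splitting [6]; see [1, Section 1.5]. For Parity we use the folklore elimination of candidates by random queries; compare [2, Section 2]. These classes were studied further by Uehara, Tsuchida and Wegener [9], and threshold functions by Hegedüs and Indyk [4]. We have not had the full texts of these two papers for comparison, but we recall that [9] contains the constant $2k-2$ of our Theorem 6. Our contribution is the proof, and we claim no priority for the bounds.

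## 2 Preliminaries

Logarithms are binary, $[j]=\{1,\dots,j\}$ and $[0]=\emptyset$. A *query* is a set $X\subseteq[n]$. Its *answer* $f(X)$ is the output of the gate when exactly the inputs in $X$ are set to 1.

**Definition 1** Let $S\subseteq[n]$, and call its elements *solutions*. The partial gates with solution set $S$ are as follows.

| Gate | $f(X)=1$ if and only if |
|---|---|
| OR | $X\cap S\ne\emptyset$ |
| AND | $S\subseteq X$ |
| Parity | $\lvert X\cap S\rvert$ is odd |
| Threshold, with $0\le t\le\lvert S\rvert$ | $\lvert X\cap S\rvert\ge t$ |

These functions form the classes P-OR$(n)$, P-AND$(n)$, P-Parity$(n)$ and P-Thr$(n)$. A second argument, as in P-OR$(n,k)$, fixes $|S|=k$. The class P-Thr$(n,k,t)$ also fixes $t$.

All Threshold gates with $t=0$ compute the constant 1, which counts as one function. In every other case the function determines $S$, and $t$ if there is one. A class with $n=0$, $k=0$ or $t=0$ has one member and needs no queries. We therefore assume that the arguments of a class are positive.

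**Definition 2** An algorithm *solves* a class $P$ if it identifies every $f\in P$ without error. We write $D(P)$ for the least worst-case number of queries of a deterministic algorithm solving $P$. We write $R(P)$ for the least worst-case expected number of queries of a randomized (*Las Vegas*) one.

Clearly $R(P)\le D(P)$. The map $f(X)\mapsto1-f([n]\setminus X)$ exchanges AND and OR gates and preserves $S$, so AND needs no separate treatment.

## 3 Lower bounds

**Proposition 1** For every class $P$, we have $R(P)\ge\log|P|$ and $D(P)\ge\lceil\log|P|\rceil$.

**Proof.** Fix the random bits. The answer sequences of the members of $P$ form a prefix-free code, so their lengths $q_f$ satisfy Kraft's inequality $\sum_f2^{-q_f}\le1$. By the inequality of arithmetic and geometric means, the average of the $q_f$ is at least $\log|P|$. Taking expectations gives the first bound. The second follows because $D(P)$ is an integer. ∎

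**Theorem 2** (1) For OR, AND and Parity with only $n$ given, $R\ge n$. (2) For every class with $k$ given, $R\ge\log\binom nk$. (3) $D(\text{P-Thr}(n,k))\ge\lceil\log(k\binom nk+1)\rceil$. (4) $D(\text{P-Thr}(n))\ge n-1+\lceil\log(n+1)\rceil$.

**Proof.** There are $2^n$ solution sets, and $\binom nk$ of size $k$. This gives (1) and (2).

A nonconstant Threshold function corresponds to a set $S$ with one marked element, its $t$-th smallest. There are $k\binom nk$ marked sets of size $k$, and $n2^{n-1}$ marked sets in all. Adding the constant function gives (3). It also shows that $q=D(\text{P-Thr}(n))$ satisfies $2^q>n2^{n-1}$. Hence $2^{q-n+1}\ge n+1$, which is (4). ∎

## 4 Upper bounds

We begin with the classes for which only $n$ is given.

**Proposition 3** P-OR$(n)$, P-AND$(n)$ and P-Parity$(n)$ can be solved with $n$ queries.

**Proof.** For OR and Parity, $f(\{j\})=1$ exactly when $j\in S$. ∎

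To *test* a set $Q$ is to learn whether it contains a solution; the test is *positive* if it does. Given an integer $s$, call $Q$ *one-sided* if all its elements are below $s$ or all are above $s$.

**Theorem 4** $D(\text{P-Thr}(n))\le n-1+\lceil\log(n+1)\rceil$.

**Proof.** The sequence $f([0]),\dots,f([n])$ is nondecreasing and ends in 1. Binary search finds the least $s$ with $f([s])=1$ in at most $\lceil\log(n+1)\rceil$ queries. If $s=0$, then $f$ is constant and we stop. Otherwise $s$ is the $t$-th smallest solution, so $[s]$ contains exactly $t$ solutions and $[s-1]$ contains exactly $t-1$. One query now tests any one-sided set $Q$:

$$
Q\cap S\neq\emptyset\iff
\begin{cases}
f([s]\setminus Q)=0 & \text{if $Q$ lies below $s$,}\\
f([s-1]\cup Q)=1 & \text{if $Q$ lies above $s$.}
\end{cases}
\tag{$*$}
$$

Test the $n-1$ singletons other than $\{s\}$. This gives $S$, and then $t=|S\cap[s]|$. ∎

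From now on $k$ is given. The next lemma is the main step.

**Lemma 5** Let $U$ be a set of $m$ inputs known to contain exactly $d\ge1$ solutions, and let $s\notin U$ be an integer. These solutions can be found with at most
$$d\left\lceil\log\frac md\right\rceil+2d-2$$
tests of one-sided subsets of $U$.

**Proof.** Put $r=\lceil\log\frac md\rceil$. If a subset of $U$ is written in increasing order and cut into consecutive pieces, at most one piece fails to be one-sided. We use this twice.

*Halving.* Suppose that $B\subseteq U$ has at most $2^r$ elements and is known to contain a solution. Cut $B$ into a lower and an upper half, as evenly as possible, and test a half that is one-sided. Keep that half if the test is positive, and keep the other half if not. After at most $r$ such tests one element remains, and it is a solution.

*Blocks.* Since $m\le d2^r$, we can cut $U$ into $d$ consecutive blocks of size at most $2^r$. List them so that all except possibly the last are one-sided. Until $d$ solutions have been found, repeat the following with the first block $B$ on the list.

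- If $B$ is not the only block left, test it. If the test is negative, strike $B$ from the list.
- If the test was positive, or was skipped because $B$ was the only block left, find a solution in $B$ by halving and delete that solution from $B$.

The solutions not yet found always lie in the listed blocks. So a sole remaining block does contain a solution, and halving applies to it.

The halvings cost at most $dr$ tests in all. If $d=1$, there are no block tests. Otherwise, each block test leads to a struck block or a new solution. Before the last block test, at most $d-2$ blocks have been struck and at most $d-1$ solutions found. Hence there are at most $(d-2)+(d-1)+1=2d-2$ block tests. ∎

**Theorem 6** $D(\text{P-OR}(n,k))=D(\text{P-AND}(n,k))\le k\lceil\log\frac nk\rceil+2k-2$.

**Proof.** A query to an OR gate is a test. Apply Lemma 5 with $U=[n]$, $d=k$ and $s=0$. ∎

**Theorem 7** $R(\text{P-Parity}(n,k))$ is at most $\lceil\log\binom nk\rceil+2$, and also at most $k\lceil\log n\rceil+k$.

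**Proof.** Ask independent, uniformly random queries until only one $k$-set agrees with all the answers. That set is $S$. A set $S'\ne S$ agrees with the answer to $X$ exactly when $|X\cap(S\triangle S')|$ is even, which has probability $\frac12$. Put $\ell=\lceil\log\binom nk\rceil$. By the union bound, the number $N$ of queries satisfies
$$
\mathbb E[N]=\sum_{q\ge0}\Pr[N>q]\le\sum_{q\ge0}\min\{1,2^{\ell-q}\}=\ell+2 .
$$
For $k\ge2$ this is at most $k\lceil\log n\rceil+k$. For $k=1$ the gate is an OR gate, and Theorem 6 gives $\lceil\log n\rceil$. ∎

**Theorem 8** For $k\ge2$, the classes P-Thr$(n,k)$ and P-Thr$(n,k,t)$ satisfy
$$
\begin{aligned}
D&\le\lceil\log(n+1)\rceil+(k-1)\left\lceil\log\frac{n-1}{k-1}\right\rceil+2k-4\\
&\le\lceil\log(n+1)\rceil+(k-1)\log\frac{n-1}{k-1}+3k-5 .
\end{aligned}
$$
For $k=1$ they satisfy $D\le\lceil\log(n+1)\rceil$.

**Proof.** Find $s$ as in Theorem 4. If $s=0$ or $k=1$, we are done. Otherwise $U=[n]\setminus\{s\}$ contains exactly $k-1$ solutions. Lemma 5 finds them using the tests (∗), and then $t=|S\cap[s]|$. The second inequality follows from $\lceil x\rceil\le x+1$. ∎

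Comparing these bounds with Section 3 completes the proof of the main theorem.

**Corollary 9** (1) With only $n$ given, $D=R=n$ for OR, AND and Parity, and $D=n-1+\lceil\log(n+1)\rceil$ for Threshold. (2) Every class with $k$ given satisfies
$$
\log\binom nk\le R\le\log\binom nk+4k ,
$$
and for OR, AND and Threshold the same holds for $D$. The ratio of these two bounds tends to 1 if $k=o(n)$.

**Proof.** Part (1) combines Theorem 2, Proposition 3 and Theorem 4. The lower bound in (2) is in Theorem 2, and the upper bound for Parity follows from Theorem 7.

Since $\binom md\ge(m/d)^d$, the cost in Lemma 5 is at most $\log\binom md+3d$. This settles OR and AND. The cost for Threshold is at most
$$
1+\log n+\log\binom{n-1}{k-1}+3(k-1)=\log\binom nk+\log k+3k-2\le\log\binom nk+4k .
$$
Finally, $\log\binom nk\ge k\log\frac nk$, so for $k<n$ the ratio is at most $1+4/\log\frac nk$. ∎

## 5 Concluding Remarks

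Both qualifications made in Section 1 are unavoidable. For $k=1$, the formula in [8, Theorem 8] contains an undefined term. Reading that term as 0 gives $\lceil\log(n+1)\rceil-2$, which is below the lower bound $\log n$.

Also, [8] states the rounded bound $\lceil\log|P|\rceil$ for Las Vegas algorithms, and this fails for P-Thr$(4)$. In Theorem 4, let a fair coin choose between the two search trees for $s\in\{0,\dots,4\}$ with leaf depths $(2,2,2,3,3)$ and $(3,3,2,2,2)$. Then $R\le2.5+3<6=D$. Proposition 1 shows that only the rounding is lost.

Like the counting in [8], our lower bounds concern identifying the function. For P-Thr$(n)$, asking only for $S$ (taken to be empty for the constant function) is no easier. Indeed, if $(S,t)$ and $(S,t')$ with $1\le t<t'$ give the same answers, then so does $(S\setminus\{x\},t)$ for any $x\in S$. An algorithm that knows $S$ therefore knows $t$ as well.

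Finally, the theorem counts only queries. Our deterministic algorithms also run in polynomial time, but the algorithm of Theorem 7, unlike its counterpart in [8], examines all $k$-sets. Hofmeister [5] used error-correcting codes to obtain an efficient deterministic algorithm for Parity with $O(k\log n)$ queries.

## References

[1] M. Aldridge, O. Johnson and J. Scarlett. *Group Testing: An Information Theory Perspective*. Second edition, 2026. arXiv:1902.06002.

[2] H. Buhrman, D. García-Soriano, A. Matsliah and R. de Wolf. The non-adaptive query complexity of testing $k$-parities. arXiv:1209.3849, 2012.

[3] D.-Z. Du and H. Park. On competitive group testing. *SIAM Journal on Computing*, 23:1019–1025, 1994.

[4] T. Hegedüs and P. Indyk. On learning disjunctions of zero-one threshold functions with queries. In *Algorithmic Learning Theory (ALT '97)*. Springer, 1997.

[5] T. Hofmeister. An application of codes to attribute-efficient learning. In *Computational Learning Theory (EuroCOLT '99)*. Springer, 1999.

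[6] F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67:605–608, 1972.

[7] A. Krivcenko, T. Nguyen and R. de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

[8] R. Uehara and K. Tsuchida. Partial gates and the identification of their solution sets. Manuscript.

[9] R. Uehara, K. Tsuchida and I. Wegener. Optimal attribute-efficient learning of disjunction, parity, and threshold functions. *Electronic Colloquium on Computational Complexity*, TR96-061, 1996.
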